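\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{obs}{Observation}
\newtheorem{alg}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\title{Almost sure convergence of the Modified Simplified Jacobi-Davidson method for all complex matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent The Modified Simplified Jacobi-Davidson (MSJD) method corrects an approximate eigenvector by least squares. Its convergence theory covers symmetric matrices, and allows a limit that is not an eigenvector. We study the method, with exact solves, for an arbitrary complex matrix. For almost every complex starting vector, it either meets an eigenvalue exactly, or its Rayleigh quotients converge to an eigenvalue and its vectors approach the corresponding eigenspace. The same holds for Parlett's alternating Rayleigh quotient iteration. From a uniformly random complex start, the expected MSJD residual after $k$ steps decays geometrically if the matrix is diagonalizable. Otherwise it is $O(k^{-m/(2m-2)})$, where $m$ is the largest size of a Jordan block, and this exponent cannot be improved in general. The constants depend on the matrix. We also find the local rate at an eigenvalue that is semisimple or has a single Jordan block.\\

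\noindent\textbf{keywords:} Jacobi-Davidson method, Rayleigh quotient iteration, Nonnormal matrices, Global convergence

\section{Introduction}
The Jacobi-Davidson method \cite{slei} improves an approximate eigenvector by a correction orthogonal to it. Ravibabu \cite{ravi} proposed choosing this correction by least squares, and named the version without subspace expansion the MSJD method. For symmetric matrices, Theorem~3.4 of \cite{ravi} says that the iterates approach either an eigenspace or the invariant subspace of two eigenvalues $\rho\pm\alpha$. Theorem~3.5 there gives order five when they converge to an eigenvector. The second alternative is a failure of the method. These results do not say how often it occurs, or what happens for a nonsymmetric matrix.

Rayleigh quotient iteration converges from almost every start for symmetric matrices \cite{bs1}, but can fail on open sets of starts for real nonsymmetric matrices \cite{bs2}. Parlett \cite{par} introduced an alternating iteration, closely related to MSJD, whose residual norms decrease for every matrix. His analysis allows a singular vector of a shifted matrix as the limit, and gives a local rate that is in general linear. Burke, Lewis and Overton \cite{blo} showed that $\sigma_{\min}(A-zI)$ has no local minimum off the spectrum. Recently Shen \cite{shen} proved, for every matrix, that each critical point of the squared Rayleigh residual other than an eigenvector has a direction of negative curvature. For normal matrices he also estimated how long the gradient flow stays near nondegenerate critical tori.

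We prove that the failing complex starts have measure zero for every matrix, both for MSJD and for Parlett's iteration. For MSJD, the probability that the residual exceeds a fixed tolerance decays exponentially with the number of steps (Theorem~\ref{main}). This leads to bounds on the expected residual that depend on the Jordan structure (Theorem~\ref{rate}). To our knowledge, almost sure convergence was not known for either iteration on nonnormal matrices.

We use Shen's direction of negative curvature, and the {\L}ojasiewicz inequality in the manner of \cite{ama}. The plan of combining local instability with control of preimages of null sets is that of \cite{lee,mb}. Their theorems do not apply directly, since our iterations are undefined when a shift is an eigenvalue, and this can happen at a saddle point. We treat a step as a smooth relation rather than a map, and use an indefinite quadratic form as in the classical cone arguments of hyperbolic dynamics. Preimages are controlled through Brouwer's fixed point theorem.

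Section~2 recalls the two methods. Section~3 proves global convergence, and Section~4 gives the rates. Section~5 contains examples on the sharpness of the results and on real starting vectors. Section~6 lists what remains open.

\section{The MSJD method and the alternating iteration}
Let $A\in\mathbb C^{n\times n}$. We write $A-z$ for $A-zI$, and $\rho(w)=w^*Aw/w^*w$. For a unit vector $u$, put
$$r(u)=\|(A-\rho(u))u\|,\qquad g(u)=(I-uu^*)(A-\rho(u))^*(A-\rho(u))u .$$
The function $r^2$ is real analytic on the unit sphere, with gradient $2g$. We call $u$ a \emph{stagnation vector} if $g(u)=0$ and $r(u)>0$.

With $B=A-\rho(u)$, an MSJD step minimizes $\|B(u+t)\|$ over $t\perp u$ and normalizes $u+t$. The normal equations say that $B^*B(u+t)$ is a multiple of $u$. So if $B$ is invertible, the new vector is a positive multiple of $B^{-1}B^{-*}u$. The alternating Rayleigh quotient iteration (ARQI) differs by updating the shift between the two solves.

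\begin{alg}\label{alg}
Given a unit vector $u_k$, put $\rho_k=\rho(u_k)$ and $r_k=r(u_k)$.\\
Step 1: Solve $(A-\rho_k)^*v_k=\alpha_ku_k$, with $\|v_k\|=1$ and $\alpha_k>0$.\\
Step 2: Put $\rho_k'=\rho_k$ for MSJD, and $\rho_k'=\rho(v_k)$ for ARQI.\\
Step 3: Solve $(A-\rho_k')u_{k+1}=\beta_kv_k$, with $\|u_{k+1}\|=1$ and $\beta_k>0$.
\end{alg}

As usual, the algorithm \emph{stops} if $\rho_k$ or $\rho_k'$ is an eigenvalue, since a null vector of the shifted matrix is then an eigenvector. In that case we put $r_j=0$ for $j>k$. A \emph{step} of the iteration means one pass through Algorithm~\ref{alg}.

A step induces a partially defined map $T$ on the space $\mathbb P$ of lines $[u]$ in $\mathbb C^n$. Let $\mu$ be the unitarily invariant probability measure on $\mathbb P$. Convergence \emph{in direction} means convergence in $\mathbb P$. The letters $C,c$ denote positive constants that may depend on $A$.

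\section{Global convergence}
Statements in this section apply to both methods unless one is named. For a completed step, put
$$e_k=(A-\rho_k)u_k-\alpha_kv_k,\qquad e_k'=(A-\rho_k')^*v_k-\beta_ku_{k+1}.$$

\begin{obs}\label{obs}
We have $r_k\ge\alpha_k\ge\beta_k\ge r_{k+1}$. With $\delta_k=(r_k^2-r_{k+1}^2)^{1/2}$,
\begin{equation}\label{basic}
\|e_k\|\le\delta_k,\quad \|g(u_k)\|\le2\|A\|\delta_k,\quad |\rho_{k+1}-\rho_k|\le\sqrt2\,\delta_k,\quad r_{k+1}\|u_{k+1}-u_k\|\le\sqrt2\,\delta_k .
\end{equation}
\end{obs}
\begin{proof}
Steps 1 and 3 give $e_k\perp v_k$ and $e_k'\perp u_{k+1}$. By Pythagoras' theorem,
\begin{align*}
r_k^2&=\alpha_k^2+\|e_k\|^2,&\alpha_k^2&=\|(A-\rho_k')^*v_k\|^2+|\rho_k'-\rho_k|^2,\\
\|(A-\rho_k')^*v_k\|^2&=\beta_k^2+\|e_k'\|^2,&\beta_k^2&=r_{k+1}^2+|\rho_{k+1}-\rho_k'|^2 .
\end{align*}
Thus $\delta_k^2=\|e_k\|^2+|\rho_k'-\rho_k|^2+\|e_k'\|^2+|\rho_{k+1}-\rho_k'|^2$. Now use
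$$g(u_k)=(I-u_ku_k^*)(A-\rho_k)^*e_k,\qquad \alpha_ku_k-\beta_ku_{k+1}=e_k'+\overline{(\rho_k'-\rho_k)}\,v_k,$$
and $\|\alpha_ku_k-\beta_ku_{k+1}\|^2\ge\alpha_k\beta_k\|u_k-u_{k+1}\|^2$.
\end{proof}

\begin{lemma}\label{length}
There is $\ell=\ell(A)$ such that $\sum_k\delta_k\le\ell$ for every start, the sum being over the completed steps.
\end{lemma}
\begin{proof}
The {\L}ojasiewicz inequality \cite{loj} says that a real analytic function $f$ satisfies $|f-f(p)|^\vartheta\le C\|\nabla f\|$ near any point $p$, for some $\vartheta\in[1/2,1)$. Apply it to $r^2$, and cover the sphere by finitely many such neighbourhoods. We obtain a finite set $S\subset\mathbb R$ and one exponent $\vartheta$ such that $\dist(r(u)^2,S)^\vartheta\le C\|g(u)\|$ for all unit $u$. For $t\in[r_{k+1}^2,r_k^2]$, (\ref{basic}) gives
$$\dist(t,S)^\vartheta\le\dist(r_k^2,S)^\vartheta+\delta_k^{2\vartheta}\le C\delta_k .$$
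This interval has length $\delta_k^2$, so $\delta_k\le C\int_{r_{k+1}^2}^{r_k^2}\dist(t,S)^{-\vartheta}dt$. The sum of these integrals is at most the integral over $[0,\|A\|^2]$, which is finite.
\end{proof}

\begin{theorem}\label{every}
Let $A$ and $u_0$ be arbitrary, and suppose that the algorithm does not stop. Then $\rho_k$ converges to some $\rho$, and $r_k$ decreases to some $\sigma\ge0$.

(a) If $\sigma=0$, then $\rho$ is an eigenvalue and $\dist(u_k,\ker(A-\rho))\to0$.

(b) If $\sigma>0$, then $u_k\to u$ and $v_k\to v$, where
\begin{equation}\label{triple}
(A-\rho)u=\sigma v,\qquad (A-\rho)^*v=\sigma u,\qquad u^*v=0 .
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{basic}) and Lemma~\ref{length}, $\rho_k$ converges. If $\sigma=0$, then $\|(A-\rho)u_k\|\to0$, which gives (a). If $\sigma>0$, then $\sum\|u_{k+1}-u_k\|<\infty$, so $u_k\to u$. Since $e_k\to0$ and $\alpha_k\to\sigma$, we have $v_k\to v=(A-\rho)u/\sigma$. This vector is orthogonal to $u$ because $\rho=\rho(u)$. The second equation in (\ref{triple}) is the limit of Step~1.
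\end{proof}

To show that case (b) is exceptional we need three lemmas. The first says that a step cannot map a large set into a small one.

\begin{lemma}\label{pull}
Suppose that $(A-\lambda)^2\ne0$ for every eigenvalue $\lambda$. Then there are $C$ and $a\in(0,1]$ such that $\mu(T^{-1}E)\le C\mu(E)^a$ for all Borel sets $E\subset\mathbb P$.
\end{lemma}
\begin{proof}
Let $K(z)$ be one of $(A-z)^*(A-z)$, $(A-z)^*$ and $A-z$. It suffices to treat the map $u\mapsto K(\rho(u))^{-1}u$, since $T$ is induced by one such map or by a composition of two. We first show that its image contains almost every $w\in\mathbb C^n$.

Let $\lambda$ be an eigenvalue, $B=A-\lambda$ and $K=K(\lambda)$. We claim that $K^*BK\ne0$. Otherwise $B$ maps the range of $K$ into its orthogonal complement. In the first two cases that range is $(\ker B)^\perp$, so the range of $B$ lies in $\ker B$. In the third case the range of $B^2$ is orthogonal to the range of $B$. Either way $B^2=0$, contrary to assumption.

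Hence almost every $w$ satisfies $w^*K(\lambda)^*(A-\lambda)K(\lambda)w\ne0$ for all eigenvalues $\lambda$, and is not an eigenvector of $A$ or $A^*$. For such $w$, the function $z\mapsto\rho(K(z)w)$ maps the disc $|z|\le\|A\|$ continuously into itself. By Brouwer's theorem it has a fixed point $z$, and the choice of $w$ prevents $z$ from being an eigenvalue. Then $u=K(z)w$ is mapped to $w$.

For a large integer $d$, the formula
$$\Psi(u)=\|u\|^{2d}\,|\det K(\rho(u))|^2\,K(\rho(u))^{-1}u$$
defines a homogeneous polynomial map of $\mathbb R^{2n}$ that induces the same map on lines. By homogeneity its image has full measure. By Sard's theorem its Jacobian determinant $J$ is a nonzero polynomial. Therefore $|J|\le t$ on a subset of the unit ball of volume at most $Ct^b$, for some $b\in(0,1]$ and all $t>0$ \cite{cw}. By B\'ezout's theorem, each point has at most $(2d+1)^{2n}$ preimages with $J\ne0$. Apply the change of variables formula on the part of the unit ball where $|J|>t$, whose image is bounded. The preimage of $E$ then has measure at most $C(t^b+\mu(E)/t)$. Take $t=\mu(E)^{1/2}$, or let $t\to0$ if $\mu(E)=0$.
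\end{proof}

Next, let $u$ be a stagnation vector. Put $B=A-\rho(u)$, $\sigma=r(u)$ and $v=Bu/\sigma$, so that (\ref{triple}) holds with $\rho=\rho(u)$. A nearby step has coordinates $(h,p,h^+)\in u^\perp\times v^\perp\times u^\perp$, defined by
$$[u_k]=[u+h],\qquad[v_k]=[v+p],\qquad[u_{k+1}]=[u+h^+].$$
We do not assume that $B$ is invertible.

\begin{lemma}\label{local}
There are a bounded neighbourhood $\mathcal U$ of $0$, a number $\eta>0$, and a real quadratic form $V$ on $u^\perp$ that takes a negative value, with the following property. If two steps have coordinates in $\mathcal U$, with difference $(d,d',d^+)$, then
$$V(d^+)\le(1+\eta)V(d).$$
For MSJD we also have $\|d\|\le C\|d^+\|$.
\end{lemma}
\begin{proof}
Write the two shifts as $\rho(u)+\zeta$ and $\rho(u)+\zeta'$. Then $\zeta$ and $\zeta'$ are smooth functions of $(h,p)$. Steps 1 and 3 imply
\begin{equation}\label{nonlin}
\begin{split}
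(B-\zeta)^*(v+p)&=(\sigma-\bar\zeta u^*p)(u+h),\\
(B-\zeta')(u+h^+)&=(\sigma-\zeta'v^*h^+)(v+p),
\end{split}
\end{equation}
where the scalar factors are found by taking inner products with $u$ and $v$. The derivatives of $\rho$ at $u$ and $v$ are the real linear maps
$$Lh=u^*Bh+\sigma h^*v,\qquad L'p=p^*Bv+\sigma u^*p .$$
The linearization of (\ref{nonlin}) at $0$ is therefore
\begin{equation}\label{lin}
B^*p-\bar\zeta v=\sigma h,\qquad Bh^+-\zeta'u=\sigma p,
\end{equation}
where now $\zeta=Lh$, and $\zeta'=\zeta$ for MSJD, $\zeta'=L'p$ for ARQI. Let $\mathcal R$ be the real vector space of solutions $(h,p,h^+)$ of (\ref{lin}).

\emph{A form that decreases on $\mathcal R$.} Put
$$Q(h)=\|Bh\|^2-\sigma^2\|h\|^2-|Lh|^2,\qquad Q'(p)=\|B^*p\|^2-\sigma^2\|p\|^2-|L'p|^2 .$$
The form $Q$ is half the Hessian of $r^2$. By \cite[Theorem 2.2]{shen}, there is a unit vector $h_*\perp u$ with $Q(h_*)\le-\sigma^2$. We recall the argument. The matrix $B$ maps $u^\perp$ into $v^\perp$, which has the same dimension and contains $u$. So some unit $h_*\perp u$ has $Bh_*\in\mathbb Cu$. Choose its phase so that the two terms of $Lh_*$ have the same argument. Then $|Lh_*|\ge\|Bh_*\|$.

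For $\xi\in\mathbb C$, define
\begin{align*}
\mathcal Q(\xi,h)&=Q(h)+|\xi-Lh|^2=\|Bh-\xi u\|^2-\sigma^2\|h\|^2-2\sigma\re(\xi v^*h),\\
\mathcal Q'(\xi,p)&=Q'(p)+|\xi-L'p|^2=\|B^*p-\bar\xi v\|^2-\sigma^2\|p\|^2-2\sigma\re(\xi p^*u).
\end{align*}
On $\mathcal R$, put $e=Bh-\zeta u-\sigma p$ and $e'=B^*p-\bar\zeta'v-\sigma h^+$. By (\ref{lin}),
$$p^*Bh=\sigma\|h\|^2+\zeta v^*h,\qquad p^*Bh^+=\sigma\|p\|^2+\zeta'p^*u .$$
Expanding the squares and using these relations with (\ref{lin}), we get
$$\|e\|^2=\mathcal Q(\zeta,h)-\mathcal Q'(\zeta,p),\qquad \|e'\|^2=\mathcal Q'(\zeta',p)-\mathcal Q(\zeta',h^+).$$
For both methods, $\mathcal Q'(\zeta,p)-\mathcal Q'(\zeta',p)=|\zeta-\zeta'|^2$. Adding the three identities gives
\begin{equation}\label{dec}
\Delta:=Q(h)-Q(h^+)=\|e\|^2+|\zeta-\zeta'|^2+\|e'\|^2+|\zeta'-Lh^+|^2 .
\end{equation}
Since $\sigma(h-h^+)=e'+\overline{(\zeta'-\zeta)}\,v$, we have $\sigma^2\|h-h^+\|^2\le2\Delta$.

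Let $H$ be the symmetric operator of $Q$ for the real inner product on $u^\perp$. For $w\perp u$, (\ref{lin}) gives
$$\re w^*Hh=\re\big[(Bw)^*(Bh-\zeta u)-\sigma w^*(\sigma h+\bar\zeta v)\big]=\re\,(Bw)^*e .$$
So $\|Hh\|\le\|B\|\,\|e\|$. Diagonalizing $H$ shows that $|Q(h)|\le C\|Hh\|^2$. Hence we can fix $\eta>0$ such that $\eta|Q(h)|\le\Delta/2$ on $\mathcal R$.

\emph{The form $V$.} Put $V(h)=Q(h)+\epsilon\|h\|^2$ with $0<\epsilon<\sigma^2$, so that $V(h_*)<0$. We have
$$\|h^+\|^2-\|h\|^2\le\tfrac\eta2\|h\|^2+(1+\tfrac2\eta)\|h^+-h\|^2 .$$
For small $\epsilon$ it follows that, on $\mathcal R$,
$$V(h^+)-(1+\eta)V(h)\le-\tfrac14\Delta-\tfrac12\epsilon\eta\|h\|^2 .$$
If the right side vanishes, then $h=0$ and $\Delta=0$. In that case $h^+=0$ and $e=0$, and so $p=0$. Thus $V(h^+)<(1+\eta)V(h)$ on the unit sphere of $\mathcal R$.

For MSJD, also $h^+\ne0$ on this sphere. Indeed, if $h^+=0$, then (\ref{lin}) gives $\sigma p=-\zeta u$ and $\sigma^2h=-\zeta B^*u-\bar\zeta\sigma v$. The real inner product with $h$ gives $\sigma^2\|h\|^2=-|\zeta|^2$, so $h=0$ and $p=0$.

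\emph{Return to the steps.} Write (\ref{nonlin}) as $F=0$, so that $\mathcal R=\ker DF(0)$. Since $F$ is $C^1$, two distinct zeros $X,Y\in\mathcal U$ satisfy $\|DF(0)(X-Y)\|=o(\|X-Y\|)$ as $\mathcal U$ shrinks. So $(X-Y)/\|X-Y\|$ is as close as we wish to the unit sphere of $\mathcal R$. Both assertions follow by compactness and homogeneity.
\end{proof}

Fix $\tau>0$. For $\varepsilon>0$ and $N\ge1$, let $W_N$ be the set of starting lines for which $r_N\ge\tau$ and $\delta_0+\dots+\delta_{N-1}\le\varepsilon$.

\begin{lemma}\label{slow}
If $\varepsilon$ is small enough, there are $C,\gamma>0$ such that $\mu(W_N)\le Ce^{-\gamma N}$ for all $N$. For MSJD, also $\mu(W_1\cap T^{-1}E)\le C\mu(E)$ for all Borel sets $E$.
\end{lemma}
\begin{proof}
The stagnation lines with $r\ge\tau$ form a compact set. For each such $[u]$, choose $\omega>0$ so that a step has coordinates in $\mathcal U$ whenever $[u_k]$ and $[u_{k+1}]$ are within $2\omega$ of $[u]$ and $\delta_k\le\omega$. This is possible because $\alpha_kv_k=(A-\rho_k)u_k-e_k$ and $\|e_k\|\le\delta_k$. Finitely many of the open balls of radius $\omega$ cover the compact set. On the rest of $\{r\ge\tau\}$, $\|g\|$ has a positive lower bound.

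For a start in $W_N$, (\ref{basic}) gives $\|g(u_0)\|\le2\|A\|\varepsilon$ and $\|u_k-u_0\|\le\sqrt2\,\varepsilon/\tau$ for $k\le N$. So, for small $\varepsilon$, all its first $N$ steps lie in a single one of finitely many neighbourhoods $\mathcal U$. In each of these charts $\mu$ is comparable to Lebesgue measure.

Take two such starts in the same chart, whose coordinates differ by $sh_*$ with $s$ real. By Lemma~\ref{local}, the difference $d_N$ after $N$ steps satisfies
$$V(d_N)\le(1+\eta)^Ns^2V(h_*).$$
Since $d_N$ is bounded and $V(h_*)<0$, we get $|s|\le C(1+\eta)^{-N/2}$. Fubini's theorem along the real lines parallel to $h_*$ gives the first assertion. For MSJD, Lemma~\ref{local} shows that $T$ has a Lipschitz inverse on each of the finitely many pieces of $W_1$. This gives the second assertion.
\end{proof}

\begin{theorem}\label{main}
Let $A\in\mathbb C^{n\times n}$ be arbitrary.

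(a) For MSJD and for ARQI, and for $\mu$-almost every start, either the algorithm stops at an eigenvalue, or $\rho_k$ converges to an eigenvalue $\lambda$ and $\dist(u_k,\ker(A-\lambda))\to0$.

(b) For MSJD and every $\tau>0$, there are $C,c>0$, depending on $A$ and $\tau$, such that
$$\mu\{[u_0]: r_N\ge\tau\}\le Ce^{-cN}\qquad\text{for all }N\ge0.$$
\end{theorem}
\begin{proof}
Suppose first that $(A-\lambda)^2=0$ for some $\lambda$. At a completed step, put $z=\rho_k-\lambda$ and $B=A-\rho_k$. Then $B^{-1}=-(B+2z)/z^2$, so
$$v_k^*u_k/\alpha_k=u_k^*B^{-1}u_k=-2/z .$$
Since $u_k^*e_k=-\alpha_ku_k^*v_k$, we obtain $\delta_k\ge2\alpha_k^2/|z|\ge r_{k+1}^2/\|A\|$. Lemma~\ref{length} gives $Nr_N^2\le\ell\|A\|$ for every start, and both assertions follow.

From now on Lemma~\ref{pull} applies. Fix $\tau$, and take $\varepsilon$ from Lemma~\ref{slow}.

(a) Suppose that $r_k\ge\tau$ for all $k$. Since $\sum\delta_k$ converges, some $[u_j]$ lies in $\bigcap_NW_N$, which is a null set. Its preimages under the iterates of $T$ are null by Lemma~\ref{pull}. Take the union over $j$ and over $\tau=1,\frac12,\frac13,\dots$, and apply Theorem~\ref{every}.

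(b) Let $C_1\ge1$ be a constant valid both in Lemma~\ref{pull} and in the second assertion of Lemma~\ref{slow}. Put $M=\lceil2\ell/\varepsilon\rceil+1$, and choose $\Lambda\ge1$ with $\log C_1\le\Lambda\gamma a^M/2$.

Consider a start with $r_N\ge\tau$. Cut the first $N$ steps into blocks at times $0=t_0<\dots<t_s=N$. Each block is as long as possible subject to $\sum\delta_k\le\varepsilon$, except that a step with $\delta_k>\varepsilon$ forms a block by itself. Two consecutive blocks have $\sum\delta_k>\varepsilon$. By Lemma~\ref{length}, $s\le M$, and at most $M$ steps have $\delta_k>\varepsilon$.

Let $i<s$ be the last index with $t_{i+1}\ge(1+\Lambda)t_i$. It exists because $t_0=0$. Put $j=t_i$ and $l=t_{i+1}-t_i$. Then
$$l\ge\Lambda j,\qquad l\ge\tfrac12t_{i+1}\ge\tfrac12(1+\Lambda)^{-M}N .$$
For large $N$ we have $l\ge2$, and hence $[u_j]\in W_l$.

Now fix $j$, $l$ and the set of $k<j$ with $\delta_k>\varepsilon$. Pull $W_l$ back through the first $j$ steps. At the steps with $\delta_k>\varepsilon$, use Lemma~\ref{pull}. At the others $[u_k]\in W_1$, so Lemma~\ref{slow} applies. The starts with these data have measure at most
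$$C_1^{\,j}\,\mu(W_l)^{a^M}\le C\exp(j\log C_1-\gamma a^Ml)\le C\exp(-\gamma a^Ml/2)\le Ce^{-cN}.$$
There are at most $(N+1)^{M+2}$ choices of the data. Reducing $c$ absorbs this factor, and increasing $C$ covers the small values of $N$.
\end{proof}

\section{Rates of convergence}
The \emph{index} of an eigenvalue is the largest size of its Jordan blocks. The following estimate handles every Jordan structure.

\begin{lemma}\label{smith}
Let $\lambda$ be an eigenvalue. There is a Hermitian matrix $\Gamma$ with range $\ker(A-\lambda)^*$, whose nonzero eigenvalues are the sizes of the Jordan blocks of $\lambda$, with the following property. If $|z|$ is small, $B=A-\lambda-z$, and $Bx=sy$ with unit vectors $x,y$ and $s>0$, then
\begin{equation}\label{key}
|z\,y^*x+s\,y^*\Gamma y|\le C|z|\,(s+\|B^*y\|).
\end{equation}
\end{lemma}
\begin{proof}
The local Smith form \cite{glr} is $B=U_1(z)D(z)U_2(z)$. Here $U_1,U_2$ are holomorphic and invertible near $0$, and $D=\diag(z^{m_1},\dots,z^{m_n})$ with $0\le m_1\le\dots\le m_n$. The positive $m_i$ are the sizes of the Jordan blocks.

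Write $U_1(0)=UR$, with $U$ unitary and $R$ upper triangular. The matrix $D^{-1}RD$ is a polynomial in $z$ with constant nonzero determinant. We may therefore replace $U_1,U_2$ by $U_1R^{-1}$ and $D^{-1}RDU_2$, and assume that $U_1(0)=U$. Put $\Gamma=U\diag(m_i)U^*$. Its range is $\ker(A-\lambda)^*$, because $A-\lambda=UD(0)U_2(0)$. Differentiating the Smith form and multiplying by $z$ gives
$$-zI=\big(U_1\diag(m_i)U_1^{-1}+zU_1'U_1^{-1}\big)B+zBU_2^{-1}U_2' .$$
The matrix in parentheses is $\Gamma+O(|z|)$. Multiply by $y^*$ on the left and by $x$ on the right.
\end{proof}

\begin{lemma}\label{sharp}
There are $C,c>0$ and $\tau\in(0,1]$ with the following property. Let $0<r(u)\le\tau$, let $\lambda$ be the eigenvalue nearest to $\rho(u)$, and let $m$ be its index. Then
$$|\rho(u)-\lambda|^m\le Cr(u),\qquad\|g(u)\|\ge c\,r(u)^{2-1/m}.$$
\end{lemma}
\begin{proof}
Put $z=\rho(u)-\lambda$, $B=A-\rho(u)$, $r=r(u)$ and $g=g(u)$. By compactness, $|z|$ is small when $\tau$ is small. The first bound follows from $\|B^{-1}\|\le C|z|^{-m}$ for $z\neq0$.

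Put $y=Bu/r$. Then $y^*u=0$ and $B^*y=ru+g/r$. Fix a small $c_0>0$. If $\|g\|\ge c_0r$, the second bound holds. Otherwise $\|(A-\lambda)^*y\|\le|z|+r+c_0$. So $y$ is close to $\ker(A-\lambda)^*$, and $y^*\Gamma y\ge1/2$. Now (\ref{key}) gives
$$r/2\le C|z|(2r+\|g\|/r).$$
For small $|z|$, this implies $r^2\le C|z|\,\|g\|\le Cr^{1/m}\|g\|$.
\end{proof}

\begin{theorem}\label{rate}
(a) For either method, suppose that the algorithm does not stop and that $r_k\to0$. Let $m$ be the index of $\lambda=\lim\rho_k$. Then, for some $q<1$,
$$r_k=O(q^k)\ \text{ if }m=1,\qquad r_k=O\big(k^{-m/(2m-2)}\big)\ \text{ if }m\ge2 .$$
Both $|\rho_k-\lambda|$ and $\dist(u_k,\ker(A-\lambda))$ are $O(r_k^{1/m})$.

(b) Let $A$ be arbitrary, and let $m$ be the largest index of its eigenvalues. For MSJD with $[u_0]$ distributed according to $\mu$, there are $C$ and $q<1$, depending only on $A$, such that for all $k\ge1$
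$$\mathbb E\,r_k\le Cq^k\ \text{ if }m=1,\qquad\mathbb E\,r_k\le Ck^{-m/(2m-2)}\ \text{ if }m\ge2 .$$
\end{theorem}
\begin{proof}
(a) Put $x_k=r_k^2$ and $\nu=1-1/m$. For large $k$, Lemma~\ref{sharp} and (\ref{basic}) give
\begin{equation}\label{rec}
x_{k+1}\le x_k-c\,x_k^{1+\nu}.
\end{equation}
If $\nu=0$, the decay is geometric. If $\nu>0$, convexity gives $x_{k+1}^{-\nu}\ge x_k^{-\nu}+\nu c$, so $x_k=O(k^{-1/\nu})$. The last assertion follows from Lemma~\ref{sharp} and $\|(A-\lambda)u_k\|\le r_k+|\rho_k-\lambda|$.

(b) With $m$ the largest index, (\ref{rec}) holds with one constant $c$ at every completed step with $r_k\le\tau$. So the starts with $r_{\lfloor k/2\rfloor}<\tau$ satisfy the stated bound uniformly. By Theorem~\ref{main}(b), the other starts contribute at most $\|A\|Ce^{-ck}$.
\end{proof}

For the exact local rates we need a standard type of perturbation result for the power method.

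\begin{lemma}\label{power}
Let $G$ be Hermitian positive semidefinite. Let $x_k$ be unit vectors such that $x_{k+1}$ is a multiple of $(G+E_k)x_k$, where $\|E_k\|=O(q^k)$ with $0<q<1$. If $\liminf\|Gx_k\|>0$, then $x_k$ converges in direction to an eigenvector of $G$.
\end{lemma}
\begin{proof}
After adjusting phases, $x_{k+1}=Gx_k/\|Gx_k\|+O(q^k)$. Put $\phi_k=x_k^*Gx_k$ and $d_k=\|Gx_k-\phi_kx_k\|$. The Cauchy-Schwarz inequality gives
$$\frac{x_k^*G^3x_k}{x_k^*G^2x_k}\ge\frac{x_k^*G^2x_k}{\phi_k}=\phi_k+\frac{d_k^2}{\phi_k}.$$
Hence, for a large constant $C$, the numbers $\psi_k=\phi_k-Cq^k$ eventually satisfy
$$\psi_{k+1}-\psi_k\ge d_k^2/\|G\|+q^k .$$
So $d_k\to0$, and $\psi_k$ increases to an eigenvalue $\psi$ of $G$. The component of $x_k$ orthogonal to its eigenspace is $O(d_k)$, so $\phi_k-\psi=O(d_k^2)$. Therefore $\psi-\psi_k=O(\psi_{k+1}-\psi_k)$. It follows that $\psi-\psi_k$, and then $d_k$, decay geometrically. Finally $\|x_{k+1}-x_k\|=O(d_k+q^k)$ is summable.
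\end{proof}

\begin{theorem}\label{exact}
Suppose that MSJD does not stop, that $r_k\to0$, and that $\lambda=\lim\rho_k$ is semisimple or has a single Jordan block. Let $m$ be its index and $P$ its spectral projector, and put $Z=(A-\lambda)^{m-1}P$. Then $u_k$ converges in direction to a unit eigenvector $x$. With $\kappa=\|Z^*x\|$, the following hold.

(a) If $m=1$, then $(\rho_{k+1}-\lambda)/(\rho_k-\lambda)\to1-\kappa^{-2}$.

(b) If $m\ge2$, then
$$|\rho_k-\lambda|\sim\Big(\frac{\kappa^2}{2m(m-1)k}\Big)^{1/(2m-2)},\qquad r_k\sim\frac{|\rho_k-\lambda|^m}{\kappa}.$$

(c) If $m=1$ and $P=P^*$, then the angles $\Phi_k$ between $u_k$ and the eigenspace satisfy
$$\lim_{k\to\infty}\frac{\Phi_{k+1}}{\Phi_k^5}=\frac{|y^*(A-\lambda)y|^2}{\|(A-\lambda)y\|^2}\le1,$$
where $y$ is a unit right singular vector of $A-\lambda$ in $\ker P$.
\end{theorem}
\begin{proof}
Put $z_k=\rho_k-\lambda$, which is nonzero. The Laurent expansion of the resolvent gives
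\begin{equation}\label{res}
z_k^m(A-\rho_k)^{-1}=-Z+O(|z_k|).
\end{equation}
For a single Jordan block, convergence in direction follows from Theorem~\ref{every}. If $m=1$, then $u_{k+1}$ is a multiple of $(PP^*+O(|z_k|))u_k$, and $z_k$ decays geometrically by Theorem~\ref{rate}. Also $u_k^*PP^*u_k\ge|u_k^*Pu_k|^2\to1$. So Lemma~\ref{power} applies, and the limit $x$ lies in the eigenspace by Theorem~\ref{every}. In both cases $x$ is in the range of $Z$, so $\kappa>0$.

By (\ref{res}), $\alpha_k=\|(A-\rho_k)^{-*}u_k\|^{-1}\sim|z_k|^m/\kappa$. Further,
$$\beta_k=v_k^*(A-\rho_k)u_{k+1}=\alpha_ku_k^*u_{k+1}\sim\alpha_k .$$
All Jordan blocks of $\lambda$ have size $m$, and $\|(A-\lambda)^*v_k\|\le\alpha_k+|z_k|\to0$. Hence $v_k^*\Gamma v_k\to m$. Applying (\ref{key}) to Step~3 gives $z_kv_k^*u_{k+1}=-(m+o(1))\beta_k$. Since $z_{k+1}-z_k=\beta_ku_{k+1}^*v_k$, we obtain
\begin{equation}\label{ratio}
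\frac{z_{k+1}}{z_k}=1-(m+o(1))\frac{|z_k|^{2m-2}}{\kappa^2}.
\end{equation}
This proves (a). For $m\ge2$, it gives $|z_{k+1}|^{2-2m}-|z_k|^{2-2m}\to2m(m-1)/\kappa^2$, and hence the first formula in (b). The second follows from $r_{k+1}^2=\beta_k^2-|z_{k+1}-z_k|^2$ and (\ref{ratio}).

For (c), write $A-\lambda=0\oplus A_1$ as an orthogonal sum, with $A_1$ invertible. Write $u_k=x_k\cos\Phi_k+y_k\sin\Phi_k$ accordingly, with unit vectors $x_k,y_k$. Then $z_k=y_k^*A_1y_k\sin^2\Phi_k$. Put
$$G_k=(A_1-z_k)^{-1}(A_1-z_k)^{-*}=(A_1^*A_1)^{-1}+O(|z_k|).$$
The vector $y_{k+1}$ is a multiple of $G_ky_k$. As in the proof of \cite[Theorem 3.5]{ravi},
$$\tan\Phi_{k+1}=|y_k^*A_1y_k|^2\,\|G_ky_k\|\sin^4\Phi_k\tan\Phi_k .$$
By Lemma~\ref{power}, $y_k$ converges in direction to a unit eigenvector $y$ of $A_1^*A_1$. Thus $\|G_ky_k\|\to\|A_1y\|^{-2}$, which gives the limit.
\end{proof}

For a simple eigenvalue, $\kappa=\|P\|$ is its condition number. The order is then at least five if $\kappa=1$, and the convergence of $\rho_k$ is exactly linear otherwise. Part (a) is the counterpart for MSJD of the linear rate in \cite{par}.

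\section{Examples}
The first example shows that neither the exceptional set nor the exponential form of the bound in Theorem~\ref{main} can be avoided.

\begin{example}\rm
Let $A=\diag(1,-1)$, and let $\cos\Phi_k$ and $\sin\Phi_k$ be the moduli of the entries of $u_k$. For MSJD, $\tan\Phi_{k+1}=\tan^5\Phi_k$ and $r_k=\sin2\Phi_k$. The starts with $\Phi_0=\pi/4$ stagnate. For fixed $0<\tau<1$, the measure of $\{r_N\ge\tau\}$ is comparable to $5^{-N}$.
\end{example}

The next example shows that the exponent in Theorem~\ref{rate} is sharp for MSJD.

\begin{example}\rm
Let $A=\diag(J_m,1)$, where $J_m$ is the nilpotent Jordan block of size $m\ge2$. The lines whose Rayleigh quotient is an eigenvalue form a null set. So, by Lemma~\ref{pull}, almost every start never stops. Take such a start close to the first coordinate vector. By (\ref{basic}) and Lemma~\ref{sharp}, all $\rho_k$ stay near $0$ and $r_k\to0$. Theorem~\ref{exact} applies with $\kappa=1$ and gives
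$$r_k\sim\big(2m(m-1)k\big)^{-m/(2m-2)}.$$
By Fatou's lemma, $\liminf k^{m/(2m-2)}\,\mathbb E\,r_k>0$.
\end{example}

The last example concerns real starting vectors.

\begin{example}\rm
For $A=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, every real unit vector stagnates. So complex starts are needed in general.

They are not needed for a real symmetric matrix. There the residual norms depend only on the squared moduli $p_i$ of the coordinates of $u_0$ in a real orthonormal eigenbasis. Under $\mu$, the vector $(p_i)$ is uniform on the simplex. For a uniform real start its density is $c\prod p_i^{-1/2}$, which lies in $L^{3/2}$. By H\"older's inequality, an event determined by $(p_i)$ with $\mu$-measure $t$ has probability at most $Ct^{1/3}$ for real starts. Thus Theorems~\ref{main} and~\ref{rate}(b) hold for real starts in the symmetric setting of \cite{ravi}.
\end{example}

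\section{Conclusion and future work}
With exact solves, MSJD and the alternating Rayleigh quotient iteration find an eigenvalue of every complex matrix from almost every complex start. For MSJD, long stagnation is exponentially unlikely, and the expected residual obeys a bound governed by the largest Jordan block. The fifth order of the symmetric case persists at a simple eigenvalue precisely when its condition number is one.

Several questions remain. At a defective eigenvalue with more than one Jordan block, we have shown that the vectors approach the eigenspace, but not that they converge in direction. The exponential bound in Theorem~\ref{main}(b) is proved only for MSJD, and its constants are not explicit. Inexact solves, rounding errors and subspace expansion are not covered.

\end{document}
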